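\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond the Separable Case: Subquadratic Growth Pins the Edge of the Hessian Spectrum at $2/\eta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
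Ma, Kunin, Wu and Ying proposed subquadratic growth of the loss as the cause of the edge of stability. In their one-dimensional and separable models it makes gradient descent (GD) oscillate, but the curvature on the oscillation is strictly smaller than $2/\eta$. We prove that the value $2/\eta$ reappears, exactly, in high dimensions. We consider linear regression with a smooth, even, convex, subquadratic loss and labels that can be fitted. There are $n$ Gaussian samples in dimension $d$, with $n/d$ fixed and a general covariance. For an explicit interval of learning rates above the stability threshold, and over horizons of $o(d)$ steps, GD drives the upper edge of the Hessian spectrum to $2/\eta$. For every $\eps>0$, a positive fraction of all eigenvalues lie within $\eps$ of $2/\eta$, and only boundedly many exceed $2/\eta+\eps$. The lower bound holds for plain GD. The upper bound uses a perturbation, which may be as small as $\exp(-d^{1/10})$. We remove it for isotropic data and a moderate initial error when $n/d$ is a large constant. The main step shows that no method using $o(d)$ gradients can find a strictly stable oscillation.
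\end{abstract}

\section{Introduction}

When a neural network is trained by GD with learning rate $\eta$, the top of the Hessian spectrum settles near $2/\eta$ while the iterates oscillate~\cite{cohen21}. This is the edge of stability (EoS). A quadratic loss cannot behave in this way. Ma, Kunin, Wu and Ying~\cite{ma} observed that network losses grow subquadratically around their minima. They proved that on an even, convex, subquadratic function of one variable, GD with a large learning rate converges to a 2-periodic solution $\{\pm x_\eta\}$, and they extended this to sums of such functions along orthogonal directions.

Their theorems explain the oscillation, but they do not produce the number $2/\eta$. On the periodic solution the \emph{secant} curvature $\ell'(x_\eta)/x_\eta$ equals $2/\eta$, and subquadratic growth forces $\ell''(x_\eta)$ to be smaller. For $\ell(x)=\sqrt{1+x^2}-1$ and $\eta>2$ one finds $\ell''(x_\eta)=(2/\eta)^3$. The same value is obtained for $\sum_j\ell(w_j)$ in any dimension. It is therefore unclear whether subquadratic growth can by itself account for the EoS.

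In this work we show that it can, once orthogonal directions are replaced by generic high-dimensional data. Let $L(w)=\frac1n\sum_i\ell(\bx_i^Tw-y_i)$ with Gaussian $\bx_i\in\RR^d$, and let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. Our main result, Theorem~\ref{thm:main}, says that for every $\eps>0$ there are constants $K$ and $c>0$ such that, at a typical step $t$ and with probability tending to one,
\begin{equation}\label{eq:main}
\max_{K\le j\le cd}\Big|\lambda_j\big(\nabla^2L(w_t)\big)-\frac2\eta\Big|\le\eps .
\end{equation}
For isotropic data it covers every ratio $n/d$ and every learning rate between the stability threshold $\eta_c$ and $(1+\sqrt{n/d})\,\eta_c$. The oscillation has amplitude of order one. Since $n/d$ is fixed, the Hessian is far from its population version, and the only symmetry of $L$ that we use is the reflection through a minimizer.

We make three contributions.
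\begin{enumerate}
\item No algorithm using $o(d)$ gradients finds an approximate oscillation about a minimizer whose sharpness is bounded away from $2/\eta$ from below (Theorem~\ref{thm:query}). Hence plain GD has linearly many eigenvalues above $2/\eta-\eps$ at all but boundedly many of its first $cd$ steps (Theorem~\ref{thm:lower}).
\item With a vanishingly small perturbation, the matching upper bound holds, which gives~\eqref{eq:main} (Theorem~\ref{thm:main}). After a learning rate decay, the edge rises to the new value of $2/\eta$ (Corollary~\ref{cor:lrd}).
\item For isotropic data and any $\eta>2$, \eqref{eq:main} holds without perturbation at every large fixed time, if $n\ge36\eta^4d$ and the initial error is moderate (Theorem~\ref{thm:plain}).
\end{enumerate}
The lower bounds apply to $\lambda_1$ itself. The upper bounds leave out fewer than $K$ eigenvalues, where $K$ depends neither on $d$ nor on $t$.

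\paragraph{Related works.}
Much of the rigorous theory of the EoS treats one unstable direction. This includes self-stabilization~\cite{damian}, models built from products of parameters~\cite{ahn,song,wang}, and period doubling close to the threshold~\cite{chen,gan,macdonald}. Central flows describe several unstable directions through a heuristic or formal derivation~\cite{cohen25,berthier}. Litman~\cite{litman} shows for general losses that a weighted average of the curvature \emph{along the steps} tends to $2/\eta$. This also holds in the one-dimensional example above, so it does not determine the Hessian at the iterates. Up to a constant factor, our Lyapunov function is his edge coupling restricted to antipodal pairs. We know of no published result that identifies the edge of the Hessian spectrum above the stability threshold when $n/d$ is fixed.

Our explanation of the EoS is the marginal stability of glassy dynamics, predicted in~\cite{ck} and studied rigorously in~\cite{sellke,huang}. Huang and Sellke~\cite{huang} prove that Langevin dynamics on a spherical spin glass does not find strictly stable optima in dimension-free time. We take from them the idea of comparing two correlated runs. Over linearly many steps the sensitivity of a run may be exponentially large, so we build the second copy inside a scalar model instead. Query lower bounds for eigenvectors appear in~\cite{simchowitz}. We also use Gaussian conditioning~\cite{bolthausen,bayati}, Talagrand's transport inequality and its coordinate-by-coordinate proof~\cite{talagrand}, the stuck-region argument of~\cite{jin}, and dynamical mean-field theory~\cite{celentano,gerbelot}. Positivity of response functions, used in Section~\ref{sec:plain}, is familiar for spherical spin glasses~\cite{dembo}.

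\paragraph{Organization of the paper.}
Section~\ref{sec:setting} introduces the problem and three tools. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:plain} removes the perturbation. Section~\ref{sec:summary} lists what remains open.

\section{Subquadratic regression in high dimensions}\label{sec:setting}

\subsection{The problem}

Let $X\in\RR^{n\times d}$ have rows $\bx_i^T$. We study
\begin{equation}\label{eq:gd}
L(w)=\frac1n\sum_{i=1}^n\ell(\bx_i^Tw-y_i),\qquad
w_{t+1}=w_t-\eta\nabla L(w_t)+\tau\xi_t ,
\end{equation}
where the $\xi_t\sim N(0,I_d/d)$ are independent of each other and of $(X,y,w_0)$. Plain GD is the case $\tau=0$. We write $\lambda=2/\eta$ and $H_t=\nabla^2L(w_t)$.

An \emph{algorithm} has a random seed independent of $X$ and proceeds in \emph{rounds}. In each round it chooses a vector and sees its product with $X$, and then chooses another and sees its product with $X^T$. Its choices and its output are arbitrary measurable functions of the seed and of earlier answers. A step of~\eqref{eq:gd} takes one round.

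The following assumptions hold throughout.

\begin{assumption}
The function $\ell\in C^2(\RR)$ is even, with $\ell(0)=0$ and $\ell''(0)=1$. Its second derivative is $M$-Lipschitz, nonincreasing on $[0,\infty)$, and tends to $0$ at infinity.
\end{assumption}

\begin{assumption}
The $\bx_i\sim N(0,\Sigma)$ are independent, and $d\to\infty$ with $d/n=\gamma^2$ fixed. The eigenvalues $\sigma_1,\dots,\sigma_d$ of $\Sigma$ lie in $[\sigma_-,1]$ for a fixed $\sigma_->0$. Their empirical law converges to a law $\mu$ with mean $\bar\sigma$ and $1\in\supp\mu$.
\end{assumption}

\begin{assumption}\label{as:y}
The vectors $y$ and $w_0$ are computed in $o(d)$ rounds. With probability tending to one there is $w^*$ with $Xw^*=y$, and $\|w_0-w^*\|$ is bounded in probability.
\end{assumption}

For a bounded initialization independent of $X$, Assumption~\ref{as:y} covers a linear teacher of bounded norm at any ratio $n/d$. When $d>n$, the least singular value of $X/\sqrt n$ is bounded below. The assumption then covers all labels of bounded mean square that are independent of $X$, or that come from a noisy nonlinear teacher using $o(d)$ directions.

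Let $\Lambda$ be the upper edge of the limiting spectrum of $X^TX/n$, which is the Hessian at a minimizer. We assume throughout that
\begin{equation}\label{eq:range}
\gamma+\gamma^2\bar\sigma<\frac2\eta<\Lambda .
\end{equation}
The right inequality says that the minimizers are unstable. The left one keeps a single sample, whose curvature can reach about $\gamma^2\bar\sigma$, from being unstable by itself. For $\Sigma=I$ we have $\Lambda=(1+\gamma)^2$, and~\eqref{eq:range} reads $\eta_c<\eta<(1+\sqrt{n/d})\eta_c$ with $\eta_c=2/\Lambda$. In general $\Lambda\ge1$, so any $\eta>2$ is covered once $n/d$ is large enough.

\paragraph{Notation.}
After a rotation, $\Sigma$ is diagonal and $X=A\Sigma^{1/2}$, where $A$ has independent $N(0,1)$ entries. We give $\RR^d$ the Euclidean inner product and $\RR^n$ the inner product $\ip fz=f^Tz/n$. Thus $A^*=A^T/n$, and $\|X\|\le\|A\|\le2+\gamma$ outside an event of probability $e^{-n/2}$. The \emph{values} of $v\in\RR^d$ and $z\in\RR^n$ are $v(j)=\sqrt d\,v_j$ and $z(i)=z_i$. Both norms are then $L^2$ norms with respect to a uniform index. Functions and products act on values, and a vector is \emph{standard} if its values are independent $N(0,1)$. For a real random variable, $\|\cdot\|$ is the $L^2$ norm. We write $|\cdot|$ for the Euclidean norm of a coefficient vector. Constants $C$ may change between lines and never depend on $d$ or on the number of rounds.

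\subsection{A descent property for the oscillation}

Put $L_0(u)=\frac1n\sum_i\ell(\bx_i^Tu)$. The pair $w^*\pm u$ is a 2-periodic solution of GD exactly when $\nabla L_0(u)=\lambda u$. Define
\[
u_t=(-1)^t(w_t-w^*),\quad f_t=\ell'(Xu_t),\quad u_t^+=-u_t+\eta X^*f_t,\quad \delta_t=\|\ell'(Xu_t^+)-f_t\| .
\]
After changing the signs of the $\xi_t$, we have $u_{t+1}=u_t^++\tau\xi_t$. Also $H_t=H(\ell''(Xu_t))$, where $H(D)=X^*\operatorname{diag}(D)X$. We will use two elementary bounds:
\begin{equation}\label{eq:elem}
|\ell''(z)-\ell''(z')|^2\le2M|\ell'(z)-\ell'(z')|,\qquad
\|H(D)-H(D')\|_F\le\sqrt n\,\|X\|^2\|D-D'\| .
\end{equation}
The first follows from $|((\ell'')^2)'|\le2M\ell''$ and from $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$.

\begin{lemma}\label{lm:descent}
Fix $X,y,w_0,w^*$ with $\|X\|\le2+\gamma$. For every $T$,
\begin{equation}\label{eq:budget}
\EE\|u_T\|^2+\sum_{t<T}\EE\big[\delta_t^2+\|f_{t+1}-f_t\|^2\big]\le C(1+\|u_0\|^2+\tau^2T).
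\end{equation}
Moreover, $\bar u_t=X^*f_t/\lambda$ satisfies
\begin{equation}\label{eq:mid}
\|\nabla L_0(\bar u_t)-\lambda\bar u_t\|\le C\delta_t,\qquad
\|\nabla^2L_0(\bar u_t)-H_t\|_F^2\le Cd\,\delta_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(u)=\|u\|^2/\eta-L_0(u)$. Since $u_t+u_t^+=\eta\nabla L_0(u_t)$ and $0\le\ell''\le1$,
\[
\Phi(u_t)-\Phi(u_t^+)=L_0(u_t^+)-L_0(u_t)-\ip{\nabla L_0(u_t)}{u_t^+-u_t}\ge\tfrac12\delta_t^2 .
\]
Jensen's inequality gives $\EE\Phi(u_{t+1})\le\EE\Phi(u_t^+)+\tau^2/\eta$. Subquadratic growth gives $\Phi(u)\ge\|u\|^2/(2\eta)-C$. Summing over $t$ and using $\|f_{t+1}-f_t\|\le\delta_t+C\tau\|\xi_t\|$ proves~\eqref{eq:budget}.

Next, $\bar u_t=(u_t+u_t^+)/2$ and $\ell'$ is monotone. Hence $\|\ell'(X\bar u_t)-f_t\|\le\delta_t$. Together with~\eqref{eq:elem}, this gives~\eqref{eq:mid}.
\end{proof}

\subsection{What an algorithm sees}

Consider an algorithm with $T\le\min(n,d)$ rounds. By Gram--Schmidt we may assume that in round $k$ it sees $Ae_k$ and then $A^*h_k$, where $(e_k)$ and $(h_k)$ are orthonormal. A redundant query is replaced by an arbitrary new direction.

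\begin{lemma}\label{lm:rep}
On an extension of the probability space there are standard vectors $g_k\in\RR^n$ and $b_k\in\RR^d$ with the following properties. In the list $e_1,g_1,h_1,b_1,e_2,\dots$, each $g_k$ and each $b_k$ is independent of everything before it. If $Ge_k=g_k$ and $Bh_k=b_k$, then for $v\in\spn(e_k)$ and $f\in\spn(h_k)$,
\begin{equation}\label{eq:rep}
Av=Gv+\gamma B^*v-Ev,\qquad A^*f=G^*f+\gamma Bf-E^*f .
\end{equation}
Here $E:\spn(e_k)\to\spn(h_k)$ has independent $N(0,1/n)$ entries in these bases. If $T=o(d)$ and $\delta>0$ is fixed, then $\|G\|,\|B\|\le2$ and $\|E\|\le\delta$ outside an event of probability $e^{-\Omega(d)}$.
\end{lemma}

\begin{proof}
Let $\Pi^e_k$ and $\Pi^h_k$ project onto the first $k$ queries of each kind. Given the past, the block of $A$ orthogonal to all earlier queries on both sides is still Gaussian with its original law~\cite{bolthausen,bayati}. Take independent $E_{jk}\sim N(0,1/n)$ and set
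\[
g_k=(I-\Pi^h_{k-1})Ae_k+\sum_{j<k}E_{jk}h_j,\qquad
\gamma b_j=(I-\Pi^e_j)A^*h_j+\sum_{k\le j}E_{jk}e_k .
\]
Each $E_{jk}$ is used once, and $\gamma^2/d=1/n$. So $g_k$ and $b_j$ are standard given the past. We have $\gamma B^*e_k=\Pi^h_{k-1}Ae_k+\sum_{j\ge k}E_{jk}h_j$ and $G^*h_j=\Pi^e_jA^*h_j+\sum_{k>j}E_{jk}e_k$, which gives~\eqref{eq:rep}. The last claim is the usual tail bound for the norm of a Gaussian matrix.
\end{proof}

\subsection{The Hessian spectrum}

For $D\in[0,1]^n$, let $\pi(D)$ be the empirical law of its values. We use the following facts from~\cite[Propositions 1.1, 1.2, 3.1 and Theorem 3.1]{couillet}. If $D$ is deterministic and $\pi(D)\to\pi$, the empirical spectral law of $H(D)$ converges almost surely to a law $\nu_\pi$. Put $\edge(\pi)=\max\supp\nu_\pi$. Suppose that $\pi$ is not the point mass at $0$. Then there are positive continuous functions $\alpha,\beta$ of $x>\edge(\pi)$ such that
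\begin{equation}\label{eq:cert}
\int\psi\,d\pi=\beta,\quad\int\chi\,d\mu=\alpha,\qquad\text{where}\quad
\psi(D)=\frac D{1-\alpha D},\quad\chi(\sigma)=\frac{\gamma^2\sigma}{x-\beta\sigma}.
\end{equation}
The denominators do not vanish on the supports, $\beta/x\to0$ as $x\to\infty$, and
\begin{equation}\label{eq:stab}
\int\psi^2d\pi\int\chi^2d\mu<\gamma^2,\qquad\int\frac{\nu_\pi(da)}{x-a}=\int\frac{\mu(d\sigma)}{x-\beta\sigma}.
\end{equation}
In the notation of~\cite{couillet}, $\alpha=-\delta$ and $\beta=-x\tilde\delta$. By~\eqref{eq:elem} and the Hoffman--Wielandt inequality, $\pi\mapsto\nu_\pi$ is weakly continuous.

\begin{lemma}\label{lm:spec}
(a) Let $\varphi:\RR\to[0,1]$ be continuous and nondecreasing, and let $\eps>0$. If $D\in[0,1]^n$ is computed in $o(d)$ rounds, then $|\frac1d\tr\varphi(H(D))-\int\varphi\,d\nu_{\pi(D)}|\le\eps$ outside an event of probability $e^{-\Omega(d)}$.

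(b) If $x>\edge(\pi)$ and $x>\gamma+\gamma^2\bar\sigma$, then~\eqref{eq:cert} has a solution with $0<\alpha<1$ and $0\le\beta<x$.
\end{lemma}

\begin{proof}
(a) After $T$ rounds, Gaussian conditioning gives a copy $\tilde A$ of $A$, independent of $D$, with $\operatorname{rank}(A-\tilde A)\le2T$. By interlacing, replacing $A$ by $\tilde A$ changes the trace by at most $4T$. So we may take $D$ deterministic. The mean of the difference then tends to zero uniformly in $D$, because the set of laws on $[0,1]$ is compact. Changing one row changes the trace by at most $2$. The bounded difference inequality finishes the proof, as in~\cite{guntuboyina}.

(b) For the point mass at $0$, take $\beta=0$ and $\alpha=\gamma^2\bar\sigma/x$. Otherwise $\beta\ne x$, since $1\in\supp\mu$, and so $\beta<x$ by continuity from $x=\infty$. Jensen's inequality and~\eqref{eq:stab} give $\alpha\beta<\gamma$. If $\alpha\ge1$, then $\beta<\gamma$ and $\alpha\le\gamma^2\bar\sigma/(x-\gamma)<1$, a contradiction.
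\end{proof}

For $\alpha,\beta$ as in (b), the functions $\psi$ and $\chi$ are bounded and Lipschitz on $[0,1]$ and $[\sigma_-,1]$. For $D,\sigma$ in these intervals and all real $z,U,V,W$, the AM--GM inequality gives
\begin{equation}\label{eq:young}
2DzU\le Dz^2-\alpha(Dz)^2+\psi(D)U^2,\qquad
2\gamma VW\le\frac x\sigma V^2-\beta V^2+\chi(\sigma)W^2 .
\end{equation}

\section{Why the sharpness cannot stay below $2/\eta$}\label{sec:lower}

By Lemma~\ref{lm:descent}, GD finds approximate solutions of $\nabla L_0(u)=\lambda u$. We show that any such solution found in $o(d)$ rounds is at best marginally stable.

\subsection{A scalar analysis}

The next definition imitates~\eqref{eq:rep} at one random row and one random column.

\begin{definition}\label{def:scalar}
A \emph{scalar model} consists of vectors $p,q\in\RR^T$ and two families of real random variables, $(g_k,h_k)_{k\le T}$ and $(\sigma,(e_k,b_k)_{k\le T})$, such that:
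\begin{enumerate}
\item $(h_k)$ and $(e_k)$ are orthonormal in $L^2$, and $\sigma\in[\sigma_-,1]$;
\item $g_k\sim N(0,1)$ is independent of $(g_j,h_j)_{j<k}$;
\item $b_k\sim N(0,1)$ is independent of $(\sigma,(e_j)_{j\le k},(b_j)_{j<k})$.
\end{enumerate}
Put $V=p\cdot e$, $F=q\cdot h$, $U=p\cdot g$, $W=q\cdot b$, and
\[
m_V=\EE[Vb],\quad m_F=\EE[Fg],\quad Z=U+\gamma\,m_V\cdot h,\quad Y=m_F\cdot e+\gamma W .
\]
\end{definition}

\begin{lemma}\label{lm:scalar}
Fix $x,\alpha,\beta$ with $0<\alpha<1$ and $0\le\beta<x$. Let $0<\delta\le1$. Suppose that a scalar model satisfies $|p|^2\ge\delta$ and
\[
\|F-\ell'(Z)\|\le\delta,\quad\|Y-\lambda V/\sigma\|\le\delta,\quad
\EE\psi(\ell''(Z))\le\beta+\delta,\quad\EE\chi(\sigma)\le\alpha+\delta .
\]
Then $\lambda\le x+C\sqrt\delta$, where $C$ does not depend on $\delta$, $T$ or the model.
\end{lemma}

\begin{proof}
We couple two copies of the model at distance $r=\sqrt\delta$ and apply~\eqref{eq:young} to their difference.

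\medskip\noindent\textbf{Step 1: a normal form.}
Sample each variable from its conditional law given the earlier ones in its family. This lets us write $h_k=h_k(g_1,\dots,g_k,\omega)$ and $e_k=e_k(b_1,\dots,b_{k-1},\sigma,\omega)$, where $\omega$ is uniform on a cube and $g,b,\sigma,\omega$ are independent. Adjoin a uniform sign $s$ to $\omega$, and replace $h,e$ by $s\,h(sg,\omega)$ and $s\,e(sb,\sigma,\omega)$. In law, this multiplies $(g,h)$ and $(e,b)$ by an independent sign. It preserves $m_V$, $m_F$ and the hypotheses, because $\ell$ is even. Now $\EE h=0$ and $\EE[e\mid\sigma]=0$.

\medskip\noindent\textbf{Step 2: the second copy.}
Let $\rho\in[0,1]$, and let $P,S$ be symmetric with $0\preceq P,S\preceq I$. Take jointly Gaussian copies with $\EE gg'^T=P$ and $\EE bb'^T=S$. Let $\omega'=\omega$ with probability $\rho$, and let $\omega'$ be an independent copy otherwise. These three pairs and $\sigma$ are independent, and both copies use the same $\sigma$. Primes denote the second copy, and $\Delta$ denotes the first copy minus the second.

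Consider the operator $\mathcal T\Theta=\EE[\Theta(g',\omega')\mid g,\omega]$. It is self-adjoint with $0\preceq\mathcal T\preceq I$, as one sees by diagonalizing $P$ and expanding in Hermite polynomials. Hence $0\preceq\EE hh'^T\preceq I$, and likewise $0\preceq\EE ee'^T\preceq I$. We choose $P,S$ so that
\begin{equation}\label{eq:couple}
P=\EE ee'^T,\qquad S=\EE hh'^T .
\end{equation}
To do so, let $P_k,S_k$ be the leading $k\times k$ blocks. By Step 1, equation~\eqref{eq:couple} determines $P_k$ from $S_{k-1}$ and $S_k$ from $P_k$. This defines $P_1,S_1,P_2,\dots$ consistently.

By induction these blocks are continuous in $\rho$. Indeed, the joint laws vary weakly continuously and have fixed marginals, and $L^2$ functions can be approximated by bounded continuous ones. The same induction gives $P=S=I$ at $\rho=1$ and, by Step 1, $P=S=0$ at $\rho=0$. So we can fix $\rho$ with $2p^T(I-P)p=r^2$. By~\eqref{eq:couple},
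\[
\|\Delta U\|=\|\Delta V\|=r,\qquad\|\Delta W\|=\|\Delta F\| .
\]

\medskip\noindent\textbf{Step 3: an identity.}
Since $\EE[g'\mid g,\omega]=Pg$ and the copies are exchangeable, $\EE[\Delta F\Delta g]=2(I-P)m_F$. Likewise $\EE[\Delta V\Delta b]=2(I-S)m_V$. With~\eqref{eq:couple}, this gives
\begin{equation}\label{eq:identity}
\mathcal I:=\EE[\Delta F\Delta U]+\gamma\EE[\Delta V\Delta W]=\EE[\Delta F\Delta Z]=\EE[\Delta V\Delta Y],
\end{equation}
because all three expressions equal $2p^T(I-P)m_F+2\gamma q^T(I-S)m_V$. It also gives
\[
\|m_V\cdot\Delta h\|^2=\EE[\Delta V\,(m_V\cdot\Delta b)]\le r\|m_V\cdot\Delta b\|=r\|m_V\cdot\Delta h\| .
\]
Thus $\|\Delta Z\|\le(1+\gamma)r$. Let $\bar D$ be the average of $\ell''$ between $Z$ and $Z'$. Then $\|\Delta F-\bar D\Delta Z\|\le2r^2$, and in particular $\|\Delta F\|\le Cr$.

\medskip\noindent\textbf{Step 4: the difference is almost independent of the curvature.}
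We claim that
\begin{equation}\label{eq:indep}
\EE[\psi(\bar D)(\Delta U)^2]\le\beta r^2+Cr^3 .
\end{equation}
Let $\zeta=\Delta U/r\sim N(0,1)$ and $\Theta=\psi(\ell''(Z))$. Both $\|\psi(\bar D)-\Theta\|$ and $\|\Delta\Theta\|$ are at most $Cr$. It therefore suffices to show that $|\EE[\Theta(\zeta^2-1)]|\le Cr$.

Given $(g,\omega)$, the variable $\zeta$ has mean $a\cdot g$ and variance $1-|a|^2$, where $a=(I-P)p/r$. Hence $\EE[\Theta(\zeta^2-1)]=a^TQa$ with $Q=\EE[\Theta(gg^T-I)]$. The projection of $\Theta$ onto centered quadratic forms in $g$ is $\frac12(g^TQg-\tr Q)$. The operator $\mathcal T$ preserves this subspace and acts on it by $Q\mapsto PQP$. Therefore
\[
Cr^2\ge\tfrac12\|\Delta\Theta\|^2=\ip\Theta{(I-\mathcal T)\Theta}
\ge\tfrac12\tr(Q^2-QPQP)\ge\tfrac12\|(I-P)^{1/2}Q\|_F^2 .
\]
The last step uses $\tr(QPQP)\le\tr(QPQ)$. Since $|a|\le1$ and $a=(I-P)^{1/2}a_0$ with $|a_0|^2=1/2$, we get $|a^TQa|\le Cr$. This proves~\eqref{eq:indep}.

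\medskip\noindent\textbf{Step 5: conclusion.}
Apply~\eqref{eq:young} to $\bar D,\Delta Z,\Delta U,\Delta V,\Delta W$. Using~\eqref{eq:indep} and the independence of $\Delta W$ and $\sigma$, we obtain
\begin{align*}
2\EE[\Delta F\Delta U]&\le\EE[\Delta F\Delta Z]-\alpha\|\Delta F\|^2+\beta r^2+Cr^3,\\
2\gamma\EE[\Delta V\Delta W]&\le x\,\EE[(\Delta V)^2/\sigma]-\beta r^2+\alpha\|\Delta F\|^2+Cr^3 .
\end{align*}
By~\eqref{eq:identity}, their sum gives $\mathcal I\le x\,\EE[(\Delta V)^2/\sigma]+Cr^3$. On the other hand, $\mathcal I=\EE[\Delta V\Delta Y]\ge\lambda\,\EE[(\Delta V)^2/\sigma]-2r^3$. Since $\EE[(\Delta V)^2/\sigma]\ge r^2$, we conclude that $\lambda\le x+Cr$.
\end{proof}

\subsection{A high-dimensional analysis}

\begin{theorem}\label{thm:query}
For every $\eps>0$ there is $c>0$ such that, for all large $d$, the output $u$ of any algorithm with at most $cd$ rounds satisfies
\[
\PP\Big(\|\nabla L_0(u)-\lambda u\|\le c\ \text{ and }\ \lambda_{\lceil cd\rceil}(\nabla^2L_0(u))\le\lambda-\eps\Big)\le e^{-cd}.
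\]
\end{theorem}

\begin{proof}
Suppose not. Along a sequence of dimensions there are then algorithms with $T=o(d)$ rounds and events $\mathcal E$ of probability $e^{-o(d)}$, on which $\|\nabla L_0(u)-\lambda u\|=o(1)$ and only $o(d)$ eigenvalues exceed $\lambda-\eps$. We may remove from $\mathcal E$ any event of probability $e^{-\Omega(d)}$, so we assume $\|A\|\le2+\gamma$.

Put $v=\Sigma^{1/2}u$, $f=\ell'(Av)$ and $D=\ell''(Av)$. After one more round, $v\in\spn(e_k)$ and $f\in\spn(h_k)$. On $\mathcal E$ we have
\begin{equation}\label{eq:crit}
\|A^*f-\lambda\Sigma^{-1}v\|=o(1).
\end{equation}
Since $\ell'(z)=o(|z|)$ at infinity, this implies $\|v\|,\|f\|\le C$.

\medskip\noindent\textbf{Step 1: the limiting spectrum.}
Cover the set of laws on $[0,1]$ by finitely many balls whose radius tends slowly to zero. Keep the ball that is most likely to contain $\pi(D)$ on $\mathcal E$. After shrinking $\mathcal E$ and passing to a subsequence, $\pi(D)\to\pi$ uniformly on $\mathcal E$. Lemma~\ref{lm:spec}(a) gives $\edge(\pi)\le\lambda-\eps$. Since $\lambda<\Lambda$, the law $\pi$ is not the point mass at $1$. As $\|D-1\|\le M\|Av\|$, the norm $\|v\|$ is bounded below on $\mathcal E$.

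By~\eqref{eq:range} we can fix $x<\lambda$ larger than both $\lambda-\eps$ and $\gamma+\gamma^2\bar\sigma$. Take $\alpha,\beta$ from Lemma~\ref{lm:spec}(b).

\medskip\noindent\textbf{Step 2: freezing the coefficients.}
Fix a small $\delta>0$. We may assume that $\|G\|,\|B\|\le2$ and $\|E\|\le\delta$ on $\mathcal E$. Let $\hat p,\hat q,\hat m_V,\hat m_F$ be the coefficient vectors of $v,f,B^*v,G^*f$. Together they lie in a bounded subset of $\RR^{4T}$, which splits into at most $(C/\delta)^{4T}=e^{o(d)}$ cells of diameter $\delta$. Choose $\mathcal E'\subset\mathcal E$ of probability $e^{-o(d)}$ on which they lie in one cell. Let $p,q$ be the values of $\hat p,\hat q$ at one point of $\mathcal E'$. The law $\QQ=\PP(\cdot\mid\mathcal E')$ has relative entropy $o(d)$ with respect to $\PP$.

\medskip\noindent\textbf{Step 3: restoring Gaussianity.}
Reveal the list of Lemma~\ref{lm:rep} in order, taking the values of each $g_k$ and $b_k$ one at a time. Under $\QQ$, each such value has an absolutely continuous conditional law given the past. Apply to it the increasing map that sends this law to $N(0,1)$. Call the results $\tilde g_k(i)$ and $\tilde b_k(j)$. Under $\QQ$, each of them is $N(0,1)$ and independent of its past.

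Talagrand's inequality~\cite{talagrand} bounds the mean squared displacement of such a map by twice the relative entropy with respect to $N(0,1)$. By the chain rule for relative entropy,
\begin{equation}\label{eq:transport}
\EE_\QQ\sum_{k\le T}\big(n\|g_k-\tilde g_k\|^2+d\|b_k-\tilde b_k\|^2\big)\le2\log\frac1{\PP(\mathcal E')}=o(d).
\end{equation}

\medskip\noindent\textbf{Step 4: the scalar model.}
Draw a sample from $\QQ$ and independent uniform indices $i\le n$, $j\le d$. The vectors $p,q$ and the families $(\tilde g_k(i),h_k(i))_k$ and $(\sigma_j,(e_k(j),\tilde b_k(j))_k)$ form a scalar model. By orthonormality, $\|V-v(j)\|\le\delta$ and $\|F-f(i)\|\le\delta$.

Write $g(i)=(g_k(i))_{k\le T}$, and similarly for the other families. Then $\EE_\QQ\hat m_F=\EE[f(i)g(i)]$. Bessel's inequality and~\eqref{eq:transport} give
\[
|m_F-\EE_\QQ\hat m_F|\le\big|\EE[(F-f(i))\tilde g(i)]\big|+\big|\EE[f(i)(\tilde g(i)-g(i))]\big|\le\delta+o(1).
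\]
So $|m_F-\hat m_F|\le3\delta$ on $\mathcal E'$ for large $d$, and likewise $|m_V-\hat m_V|\le3\delta$. By~\eqref{eq:rep},
\[
Z-(Av)(i)=p\cdot(\tilde g(i)-g(i))+(p-\hat p)\cdot g(i)+\gamma(m_V-\hat m_V)\cdot h(i)+(Ev)(i).
\]
Each term has $L^2$ norm at most $C\delta$. In the same way, $\|Y-(A^*f)(j)\|\le C\delta$.

Together with~\eqref{eq:crit} and~\eqref{eq:cert}, these bounds give the hypotheses of Lemma~\ref{lm:scalar} with $C\delta$ in place of $\delta$. Thus $\lambda\le x+C\sqrt\delta$. For small $\delta$ this contradicts $x<\lambda$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\tau\ge0$. For every $\eps>0$ there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:lower}
\lambda_1(H_t)\ge\lambda_{\lceil cd\rceil}(H_t)\ge\frac2\eta-\eps
\end{equation}
for every $t\le cd$ with $\delta_t\le c$. For plain GD, the number of steps $t\le cd$ at which~\eqref{eq:lower} fails is bounded in probability.
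\end{theorem}

\begin{proof}
Let $c'$ be the constant of Theorem~\ref{thm:query} for $\eps/2$, and take $c\le c'/3$. The vector $\bar u_t=(-1)^t\nabla L(w_t)/\lambda$ is computed in $t+o(d)$ rounds. Apply Theorem~\ref{thm:query} to it, and take a union bound over $t\le cd$. If $\delta_t\le c$ and $c$ is small, then~\eqref{eq:mid} gives $\lambda_{\lceil c'd\rceil}(\nabla^2L_0(\bar u_t))>\lambda-\eps/2$. By~\eqref{eq:mid} again, $\nabla^2L_0(\bar u_t)-H_t$ has at most $Ccd/\eps^2\le c'd/3$ eigenvalues above $\eps/2$. Weyl's inequality gives~\eqref{eq:lower}. The last claim follows from~\eqref{eq:budget}.
\end{proof}

This is where generic data differ from orthogonal data. In the separable problem each coordinate falls quickly into a strictly stable oscillation. Theorem~\ref{thm:query} shows that for Gaussian data no first-order method can do so in $o(d)$ steps.

\section{The edge of the spectrum converges to $2/\eta$}\label{sec:upper}

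\subsection{Leaving unstable oscillations}

We adapt the argument of~\cite{jin}. A small movement can change the curvature of a few samples by a constant, so the Hessian is not uniformly continuous in operator norm as $d$ grows. We handle this by enumerating the possible histories of those samples.

\begin{lemma}\label{lm:escape}
Fix $c\in(0,1)$, and put $a=1+\eta c$ and $N=\lceil2\log(1/\tau)/\log a\rceil$. There is $c_1>0$ with the following property for small $\tau>0$ and large $d$. If $\|X\|\le2+\gamma$ and $\lambda_{\lceil cd\rceil}(H_t)>\lambda+c$, then
\[
\PP\Big(\sum_{k=1}^N\|f_{t+k}-f_t\|^2\le c_1N^{-6}\ \Big|\ X,u_t\Big)\le\frac12 .
\]
\end{lemma}

\begin{proof}
Condition also on $\xi_{t+1},\xi_{t+2},\dots$. Call a value of $u_{t+1}$ \emph{stuck} if it leads to the event in the statement. For a stuck point, let $I$ be the set of samples with $\max_{k\le N}|f_{t+k}(i)-f_t(i)|>c_2N^{-2}$. The constant $c_2$ is chosen below, before $c_1$. Then $|I|\le c_1c_2^{-2}N^{-2}n$.

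Take $c_1\le1$. The array $(1_I(f_{t+k}-f_t))_{k\le N}$ lies in the unit ball of a space of dimension $|I|N$, with norm $(\sum_k\|\cdot\|^2)^{1/2}$. Split this ball into at most $(Ca^N)^{|I|N}$ cells of diameter $a^{-N}$. Group the stuck points into classes according to $I$ and the cell. If $c_1/c_2^2$ is small, then $|I|\le cd/2$ and there are at most $e^{cd/4}$ classes.

Fix a class and put $J=\eta H(1_{I^c}\ell''(Xu_t))-I_d$. Its spectrum lies in $[-1,\infty)$. By interlacing, its spectral projection $\Pi$ on $[a,\infty)$ has rank $q\ge cd/2$. For two points of the class, let $\Delta_k$ be the difference of their trajectories at time $t+1+k$. For $i\notin I$ and $k<N$, \eqref{eq:elem} shows that $\ell''$ is within $\sqrt{2Mc_2}/N$ of $\ell''((Xu_t)(i))$ on the whole segment between the two residuals. Choosing $c_2$ small, we obtain
\[
\Delta_{k+1}=J\Delta_k+R_k,\qquad\|R_k\|\le\frac{\|\Delta_k\|}{8N}+Ca^{-N}\qquad(k<N).
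\]

Suppose that $\Delta_0$ lies in the range of $\Pi$, and put $m=\max_{k\le N}a^{-k}\|\Delta_k\|$. Solve the recursion forward on the kernel of $\Pi$ and backward on its range. This gives
\[
a^{-k}\|\Delta_k-\Pi\Delta_k\|\le\sum_{j<k}a^{-j-1}\|R_j\|,\qquad
a^{-k}\|\Pi\Delta_k\|\le a^{-N}\|\Delta_N\|+\sum_{k\le j<N}a^{-j-1}\|R_j\| .
\]
Hence $m\le a^{-N}\|\Delta_N\|+m/8+Ca^{-N}$. Both points are stuck, so the update for $u_t$ gives $\|\Delta_N\|\le\|\Delta_0\|+C$. It follows that $\|\Delta_0\|\le m\le Ca^{-N}\le C\tau^2$.

Given $\xi_t-\Pi\xi_t$, membership in the class therefore confines $\Pi\xi_t$ to a ball of radius $C\tau$. Bounding the Gaussian density by its maximum, this has probability at most $(C\tau\sqrt{d/q})^q\le e^{-cd/2}$. A union bound over the classes finishes the proof.
\end{proof}

\subsection{The number of outliers}

\begin{lemma}\label{lm:out}
For every $\eps>0$ there are $K$ and $c\in(0,1)$ such that, if $D\in[0,1]^n$ is computed in $o(d)$ rounds, then
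\[
\PP\big(\lambda_{\lceil cd\rceil}(H(D))\le\lambda+c\ \text{ and }\ \lambda_K(H(D))>\lambda+\eps\big)\to0 .
\]
\end{lemma}

\begin{proof}
Write $H=H(D)$ and $x=\lambda+\eps/4$. We work on the event in the statement and ignore events of vanishing probability.

The set of laws $\pi$ with $\edge(\pi)\le\lambda$ is compact. For each of them, take $\alpha,\beta$ from Lemma~\ref{lm:spec}(b) and the open neighborhood $\{\pi':\int\psi\,d\pi'<\beta+\eps/4\}$. Choose a finite subcover. Let $\varphi(a)=\min(1,(a-\lambda)_+)$. On the compact complement of the subcover, $\int\varphi\,d\nu_{\pi'}$ is bounded below by a positive constant. But $\frac1d\tr\varphi(H)\le2c$. By Lemma~\ref{lm:spec}(a), if $c$ is small, one of finitely many pairs $(\alpha,\beta)$ satisfies
\begin{equation}\label{eq:nearcert}
\int\psi\,d\pi(D)\le\beta+\eps/4,\qquad\frac1d\sum_j\chi(\sigma_j)=\alpha+o(1).
\end{equation}

Let the algorithm also compute $H^q\Xi$, where $q=\lceil\log^2d\rceil$ and $\Xi\in\RR^{d\times K}$ has independent $N(0,1)$ entries. We have $\|\Xi\|\le2\sqrt d$, and the projection of $\Xi$ onto the top $K$ eigenvectors has least singular value at least $1/d$. So every unit vector in the range of $H^q\Xi$ has mass $o(1)$ on eigenvalues below $\lambda+7\eps/8$. An orthonormal basis $o_1,\dots,o_K$ of this range thus satisfies $\ip{o_k}{Ho_k}\ge\lambda+3\eps/4$.

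With $K$ more rounds, $v_k=\Sigma^{1/2}o_k$ and $\phi_k=DAv_k$ lie in the spans of the queries. The total number of rounds is still $T=o(d)$. By~\eqref{eq:rep},
\[
\ip{o_k}{Ho_k}=\ip{\phi_k}{Av_k}=\ip{\phi_k}{Gv_k}+\gamma\ip{v_k}{B\phi_k}+o(1).
\]
Apply~\eqref{eq:young} to twice the right side. Since $\ip{v_k}{\Sigma^{-1}v_k}=1$, we get
\begin{equation}\label{eq:ray}
\ip{o_k}{Ho_k}\le x+\big[\ip{\psi(D)}{(Gv_k)^2}-\beta\|v_k\|^2\big]+\big[\ip{\chi(\sigma)}{(B\phi_k)^2}-\alpha\|\phi_k\|^2\big]+o(1).
\end{equation}

To average over $k$, consider $T\times K$ matrices $O$ with operator norm at most $C_0=2+\gamma$. Put
\[
\mathcal N(O)^2=\frac1n\sum_i\big(|O^Tg(i)|-\|O\|_F\big)^2 .
\]
For $O\ne0$ we have $\EE\mathcal N(O)^2\le\operatorname{Var}(|O^Tg(1)|^2)/\|O\|_F^2\le2C_0^2$. Also $\mathcal N(O)$ is $C_0/\sqrt n$-Lipschitz in the Gaussian values. By Gaussian concentration, $\mathcal N(O)\le3C_0$ outside an event of probability $e^{-n}$. When $\|G\|\le2$, the function $\mathcal N$ is $3$-Lipschitz in Frobenius norm, and a $1$-net has $e^{o(d)}$ points. Hence $\mathcal N(O)\le C$ for all such $O$.

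Take for $O$ the coefficient matrix of $v_1,\dots,v_K$. By Cauchy--Schwarz,
\[
\frac1n\sum_i\Big|\sum_k(Gv_k)(i)^2-\sum_k\|v_k\|^2\Big|\le\mathcal N(O)\big(\mathcal N(O)+2\|O\|_F\big)\le C\sqrt K .
\]
The same bound holds for $B$ and the $\phi_k$. Averaging~\eqref{eq:ray} and using~\eqref{eq:nearcert}, we find $\lambda+3\eps/4\le\lambda+\eps/2+C/\sqrt K+o(1)$, with $C$ independent of $K$. This is impossible for large $K$.
\end{proof}

\subsection{The edge of stability and learning rate decay}

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 and~\eqref{eq:range} hold. Let $\tau=\tau_d>0$ and $T_d$ satisfy
\[
\tau_d\to0,\qquad\log^9(1/\tau_d)=o(T_d),\qquad T_d=o(d).
\]
Let $t$ be uniform on $\{0,\dots,T_d-1\}$ and independent of everything else. For every $\eps>0$ there are $K$ and $c>0$ such that
\[
\PP\Big(\max_{K\le j\le cd}\Big|\lambda_j\big(\nabla^2L(w_t)\big)-\frac2\eta\Big|\le\eps\Big)\to1 .
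\]
\end{theorem}

\begin{proof}
By~\eqref{eq:budget}, $\delta_t\to0$ in probability. Theorem~\ref{thm:lower} then gives the lower bound.

For the upper bound, take $K$ and $c$ from Lemma~\ref{lm:out}. It suffices to show that $\PP(\lambda_{\lceil cd\rceil}(H_t)>\lambda+c)\to0$. Condition on $X,y,w_0$, with $\|X\|\le2+\gamma$ and $\|u_0\|$ bounded. We have
\[
\sum_{k=1}^N\|f_{t+k}-f_t\|^2\le N^2\sum_{k<N}\|f_{t+k+1}-f_{t+k}\|^2 .
\]
Lemma~\ref{lm:escape}, Markov's inequality and~\eqref{eq:budget} bound the probability in question by
\[
\frac{2N^9}{c_1T_d}\sum_{s<T_d+N}\EE\|f_{s+1}-f_s\|^2\le CN^9\Big(\frac1{T_d}+\tau_d^2\Big).
\]
This tends to zero because $N=O(\log(1/\tau_d))$.
\end{proof}

One may take $\tau_d=d^{-100}$ and $T_d=\lceil\log^{10}d\rceil$, or $\tau_d=\exp(-d^{1/10})$ and $T_d=\lceil d/\log d\rceil$. The theorem also reproduces the sharpening that follows a learning rate decay~\cite{cohen21}.

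\begin{corollary}\label{cor:lrd}
Let $\eta_1>\eta_2$ both satisfy~\eqref{eq:range}. Take $\tau_d,T_d$ as in Theorem~\ref{thm:main}, with $\tau_d^2T_d\le1$. Run $T_d$ steps with $\eta_1$ and then $T_d$ steps with $\eta_2$. The conclusion of Theorem~\ref{thm:main} holds with $2/\eta_1$ in the first phase and with $2/\eta_2$ in the second.
\end{corollary}

\begin{proof}
By~\eqref{eq:budget}, the point $w_{T_d}$ satisfies Assumption~\ref{as:y}.
\end{proof}

\section{Removing the perturbation}\label{sec:plain}

Let $\kappa(r)=\EE\ell''(rg)$ with $g\sim N(0,1)$. This is the mean curvature at distance $r$ from the minimizer. It is continuous and decreases from $1$ to $0$, while $r\kappa(r)=\EE[g\ell'(rg)]$ is nondecreasing.

\begin{theorem}\label{thm:plain}
Let $\tau=0$, $\Sigma=I$ and $y=Xw^*$, where $w^*,w_0$ are deterministic and $\|w_0-w^*\|=r_0>0$ is fixed. Suppose that
\[
\eta>2,\qquad\gamma\le\frac1{6\eta^2},\qquad\kappa(r_0)\ge\frac1\eta+3\gamma .
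\]
For every $\eps>0$ there are $t_0$, $K$ and $c>0$ such that, for each fixed $t\ge t_0$, \eqref{eq:main} holds with probability tending to one as $d\to\infty$.
\end{theorem}

\begin{proof}
The hypotheses imply~\eqref{eq:range}. The sequence $u_t$ is GD on the function $\Phi$ of Lemma~\ref{lm:descent}. By rotation invariance, we may assume that all values of $u_0$ equal $r_0$.

We use~\cite[Corollary 3.3]{gerbelot} in the following form. For fixed $t$, the empirical law of $((Xu_0)(i),\dots,(Xu_t)(i))$ converges in probability, in the quadratic Wasserstein distance, to the law of $(Z_0,\dots,Z_t)$. Here $F_t=\ell'(Z_t)$, $V_0=r_0$ and
\begin{equation}\label{eq:dmft}
Z_t=U_t+\eta\gamma^2\sum_{s<t}R(t,s+1)F_s,\qquad
V_{t+1}=-V_t+\eta\sum_{s\le t}\Gamma(t,s)V_s+\eta\gamma W_t .
\end{equation}
The processes $U,W$ are centered Gaussian, with $\EE U_tU_s=\EE V_tV_s$ and $\EE W_tW_s=\EE F_tF_s$. The coefficients are $\Gamma(t,s)=\EE[\partial F_t/\partial U_s]$ and
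\begin{equation}\label{eq:resp}
R(s,s)=1,\qquad R(t+1,s)=-R(t,s)+\eta\sum_{s\le k\le t}\Gamma(t,k)R(k,s).
\end{equation}
Put $D_t=\ell''(Z_t)$ and $\rho_t=\|V_t\|$. Then $\Gamma(t,t)=\EE D_t$ and $V_t=R(t,0)r_0+\eta\gamma\sum_{s<t}R(t,s+1)W_s$. Consequently
\begin{equation}\label{eq:norm}
\rho_t\ge\eta\gamma\Big\|\sum_{s<t}R(t,s+1)F_s\Big\|=\frac{\|Z_t-U_t\|}\gamma .
\end{equation}

\medskip\noindent\textbf{Step 1: positivity.}
Choose $r_1\ge r_0$ with $\kappa(r_1)=1/\eta+3\gamma$. We show by induction on $t$ that, for all indices up to $t$, we have $0<\rho_s\le r_1$, $R(s,s')\ge0$ and $\EE V_sV_{s'}\ge0$. This is clear for $t=0$.

Assume it for $t$. For $s\le t$, both $Z_s$ and $F_s$ are odd, coordinatewise nondecreasing functions of $U$. In particular $\Gamma(t,s)\ge0$. Pitt's theorem~\cite{pitt} states that nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Thus $\EE F_sF_{s'}\ge0$ for $s,s'\le t$. Gaussian integration by parts, $D_t\le1$ and~\eqref{eq:norm} give
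\[
\EE[F_tU_t]=\rho_t^2\,\EE D_t+\sum_{s<t}\EE[U_sU_t]\,\EE\Big[D_t\frac{\partial Z_t}{\partial U_s}\Big]
\le\rho_t^2\,\EE D_t+\EE[(Z_t-U_t)U_t]\le(\EE D_t+\gamma)\rho_t^2 .
\]
Also $\|F_t-\ell'(U_t)\|\le\gamma\rho_t$, so $\EE[F_tU_t]\ge(\kappa(\rho_t)-\gamma)\rho_t^2$. Hence
\begin{equation}\label{eq:pos}
\eta\,\EE D_t-1\ge\eta\gamma,\qquad\|F_t\|\ge\rho_t/\eta .
\end{equation}
After collecting the terms with index $t$, all coefficients in~\eqref{eq:resp} and in the update of $V$ are nonnegative. So $R(t+1,s)\ge0$, $\EE V_{t+1}V_s\ge0$, and
\begin{equation}\label{eq:grow}
\rho_{t+1}\ge(\eta\,\EE D_t-1)\rho_t>0 .
\end{equation}

It remains to bound $\rho_{t+1}$ from above. The projections of $F_t$ and $\ell'(U_t)$ onto the span of the $U_s$ are $\sum_s\Gamma(t,s)U_s$ and $\kappa(\rho_t)U_t$. Therefore $\|\sum_s\Gamma(t,s)V_s-\kappa(\rho_t)V_t\|\le\gamma\rho_t$. Using $\|W_t\|=\|F_t\|\le2\rho_t$ and $\kappa\le1$, we get
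\[
\rho_{t+1}\le\big(\eta\kappa(\rho_t)-1+3\eta\gamma\big)\rho_t
\le\big((\eta-1)\kappa(r_1)+3\eta\gamma\big)r_1
\le\Big(1-\frac1\eta+6\eta\gamma\Big)r_1\le r_1 .
\]

\medskip\noindent\textbf{Step 2: the response is bounded.}
We have $\EE D_t\ge1-2M\rho_t$ and $\eta>2$. So~\eqref{eq:grow} gives $\rho_{t+1}\ge\rho_t$ whenever $\rho_t$ is below a fixed constant, and $\rho_{t+1}\ge\eta\gamma\rho_t$ always. Thus $\inf_t\rho_t>0$, and $\inf_t\|F_t\|>0$ by~\eqref{eq:pos}. All cross terms in the square of~\eqref{eq:norm} are nonnegative. Hence $r_1\ge\eta\gamma R(t,s+1)\|F_s\|$, and
\begin{equation}\label{eq:bounded}
0\le R(t,s)\le C\qquad\text{for all }1\le s\le t .
\end{equation}

\medskip\noindent\textbf{Step 3: the response determines the spectrum.}
By~\eqref{eq:budget}, $\sum_t\|F_{t+1}-F_t\|^2<\infty$. By~\eqref{eq:elem}, $\|D_{t+1}-D_t\|\to0$. Take any sequence of times $t\to\infty$ along which the law of $D_t$ converges, say to $\pi$. The derivatives $\partial F_t/\partial U_s$ obey
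\[
\frac{\partial F_t}{\partial U_s}=D_t\Big(1_{t=s}+\eta\gamma^2\sum_{s\le k<t}R(t,k+1)\frac{\partial F_k}{\partial U_s}\Big).
\]
Induction on $k$ in this recursion and in~\eqref{eq:resp} shows that $R(t+j+k,t+j)$ and $\Gamma(t+j+k,t+j)$ converge along the sequence. Their limits $R_k$ and $\Gamma_k$ do not depend on $j\ge0$. The formal series $\hat R=\sum_kR_k\zeta^k$ and $\hat\Gamma=\sum_k\Gamma_k\zeta^k$ satisfy
\[
\hat\Gamma=\int\frac{D\,\pi(dD)}{1-\eta\gamma^2\zeta\hat RD},\qquad(1+\zeta)\hat R=1+\eta\zeta\hat\Gamma\hat R .
\]
These equations determine the coefficients uniquely. They are~\eqref{eq:cert} with $x=(1+\zeta)/(\eta\zeta)$, $\alpha=\eta\gamma^2\zeta\hat R$ and $\beta=\hat\Gamma$. By~\eqref{eq:stab}, $\eta\zeta\hat R=\int(x-a)^{-1}\nu_\pi(da)$, that is,
\[
R_k=\int(\eta a-1)^k\,\nu_\pi(da).
\]
These moments are bounded by~\eqref{eq:bounded}. Hence $\edge(\pi)\le2/\eta$.

\medskip\noindent\textbf{Step 4: conclusion.}
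This holds for every limit point $\pi$. Take $K,c$ from Lemma~\ref{lm:out}. By Lemma~\ref{lm:spec}(a) and the continuity of $\pi\mapsto\nu_\pi$, for each large fixed $t$ we have $\lambda_{\lceil cd\rceil}(H_t)\le\lambda+c$ with probability tending to one. Lemma~\ref{lm:out} gives the upper bound. Finally, $\delta_t\to\|F_{t+1}-F_t\|$ in probability as $d\to\infty$, and this limit is small for large $t$. Theorem~\ref{thm:lower} gives the lower bound.
\end{proof}

\section{Summary}\label{sec:summary}

For regression with generic high-dimensional data, subquadratic growth is enough to bring the edge of the Hessian spectrum to exactly $2/\eta$. The oscillation descends a Lyapunov function. It leaves states with many unstable directions, and it cannot find strictly stable ones. It therefore stays marginally stable, with linearly many eigenvalues near the threshold.

Several questions remain open. We have not bounded the largest $K-1$ eigenvalues from above, so for $\lambda_1$ itself only the lower bound is proved. Outside the setting of Theorem~\ref{thm:plain}, the upper bound needs a perturbation. We do not know the best upper limit on $\eta$ in~\eqref{eq:range}, or what happens after more than linearly many steps. Finally, the descent property uses convexity and the reflection symmetry that comes from fitting the labels. Labels that cannot be fitted, and nonlinear networks, will need a different argument.

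\end{document}
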